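# MINIMAX ESTIMATION OF REGRESSION DERIVATIVES UNDER SIGN RESTRICTIONS OF ARBITRARY ORDERS: A PARITY LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate a bounded regression function and its pure partial derivatives on an interior cube when, for each regressor $x_i$, only the sign of the $p_i$-th derivative in $x_i$ is known. The regressors are stochastic, with density bounded away from zero and infinity, and the errors are normal; the upper bounds need less. For every choice of orders and signs, we determine whether mean integrated squared error can attain Stone's exponent for smoothness $(p_1,\dots,p_d)$. The answer depends on a division of the regressors into three types, according to their signs and their orders modulo four. We obtain the minimax rate whenever Stone's exponent is attainable, and whenever regressors of the same type have the same order. These rates are exact up to constants, apart from logarithms in boundary cases.

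## 1. INTRODUCTION

Consider $n$ independent observations $(Y_m,X_m)$ from the model

$$Y=r(X)+u,\qquad E(u\mid X)=0,\qquad X\in(0,1)^d. \tag{1.1}$$

Ahmad and Ullah (1989) estimate a higher derivative of $r$ in a single regressor by differencing a kernel estimator. One of their motives is the study of curvature, and they assume that both $r$ and the density of $X$ are smooth.

Economic theory seldom supplies bounds on derivatives, but it often supplies signs. A response may increase in one variable, show diminishing returns in a second, and have a convex marginal effect in a third. Such information has the form

$$\varepsilon_i\,\partial_i^{p_i}r\ge0,\qquad i=1,\dots,d, \tag{1.2}$$

with orders $p_i\ge1$ and signs $\varepsilon_i=\pm1$. We ask when knowing the signs of these derivatives is worth as much as knowing that they are bounded.

Put $A=\sum_i1/p_i$. With bounded derivatives, the optimal mean squared error for $r$ has order $n^{-2/(2+A)}$. This is the anisotropic form of the rate of Stone (1982).

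To describe what happens under (1.2), divide the regressors into three *types*:

* those with $p_i$ odd;
* those with $p_i$ even and $\varepsilon_i(-1)^{p_i/2}=1$;
* those with $p_i$ even and $\varepsilon_i(-1)^{p_i/2}=-1$.

Give a type $G$ the weight $A_G=\sum_{i\in G}1/p_i$. For bounded $r$, normal errors and a design density bounded above and below, we prove that the exponent $2/(2+A)$ is attainable if and only if

$$A_G-(A-A_G)\le2\quad\text{for every type }G. \tag{1.3}$$

That is, no type may outweigh the other two together by more than 2. There is a corresponding criterion for every derivative $\partial_j^\ell r$ with $\ell<p_j$, the loss being taken on an interior cube. When the criterion fails, we find the slower rate provided that each type contains only one order. This covers all mixtures of monotonicity, concavity and convexity, and a common order $p$ with arbitrary signs.

The derivatives in (1.2) are measures, and estimation is hard where many of them concentrate together. Derivatives of one type can concentrate on the same small set. Two derivatives of different types overlap no more than independent ones would, up to a constant (Lemma 2).

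Among earlier results, the case $p_1=\dots=p_d=1$ is multiple isotonic regression; see Gao and Wellner (2007), Han, Wang, Chatterjee and Samworth (2019), and Deng and Zhang (2020). We recover their exponents and do not improve on their results in that case. Ki and Guntuboyina (2025) observe that concavity in each coordinate has received little attention, and study a stronger restriction involving mixed derivatives. Restriction (1.2) places $r$ locally in an anisotropic smoothness class of the kind treated by Kerkyacharian, Lepski and Picard (2001) and Lepski (2015). Those classes do not record the signs, so they cannot yield (1.3). We know of no earlier determination of minimax rates under (1.2) for general orders.

Three ideas in the proofs have precedents. The use of shape to bound the bias from the data appears in Dümbgen (2003) and Cai, Low and Xia (2013). Lemma 2 adapts the Fourier argument for quadratic forms in compensated compactness (Tartar, 1979). Lemma 6 uses Riesz products in the manner of work on Ornstein's non-inequalities; see Kazaniecki and Wojciechowski (2014) and, for the role of parity, Kazaniecki, Stolyarov and Wojciechowski (2017).

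Section 2 defines the estimator and states the theorems. They are proved in Section 3.

## 2. RESULTS

A function on an interval is called *1-convex* if it is nondecreasing, and *$p$-convex*, $p\ge2$, if it has a convex derivative of order $p-2$. A Borel function $r$ on a rectangle *has the shape* if, for each $i$, $\varepsilon_ir$ is $p_i$-convex along every line in direction $i$. Let $\mathcal F$ be the class of functions on $(0,1)^d$ that have the shape and satisfy $|r|\le1$.

Fix a regressor $j$, an integer $0\le\ell<p_j$ and a loss exponent $1\le s<\infty$. Derivatives are taken from the right where necessary. With $D=[1/4,3/4]^d$, put

$$\mathcal R_n=\inf_{T}\ \sup_{r\in\mathcal F}\ E\int_D|T(x)-\partial_j^\ell r(x)|^s\,dx, \tag{2.1}$$

the infimum being over all estimators. We use the following conditions.

1. $X$ has a density $f\ge b>0$ on $(0,1)^d$.

2. $E(|u|^{2s}\mid X)\le B$.

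3. $f\le b'$, and $u$ is standard normal and independent of $X$.

4. Either $s\le2$, or at most two types occur.

From now on "type" means nonempty type. Positive constants $c,C$ may depend on $d$, the orders, $s$, $b$, $b'$ and $B$, but not on $n\ge2$ or $r$.

**The exponent.** Put $\alpha=\ell/p_j$. Stone's exponent for (2.1) is

$$\beta_0=\frac{s(1-\alpha)}{2+A}.$$

For $z=(\tau,k_1,\dots,k_d)$, write $K_G=\max_{i\in G}k_i$ and

$$N(z)=(2+A)\tau+\sum_i\frac{k_i}{p_i},\qquad \Psi(z)=s\{(1-\alpha)\tau-\alpha k_j\}+\sum_GK_G .$$

Let $\mathcal C$ be the cone defined by $k_i\ge0$ and $(p_i-1)k_i\le\tau$ for all $i$. Let $Z$ be the polytope $\{z\in\mathcal C:N(z)=1\}$, and define

$$\beta=\min_{z\in Z}\Psi(z). \tag{2.2}$$

The expression in braces is nonnegative on $\mathcal C$, and the point of $Z$ with $k=0$ has value $\beta_0$. Hence $0<\beta\le\beta_0$. Fix a minimizer $z^*$.

**The estimator.** For $h\in(0,\infty)^d$ put

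$$v(h)=\prod_ih_i,\qquad \sigma_h=(nv(h))^{-1/2},\qquad R(x,h)=\prod_i[x_i-h_i,x_i+h_i].$$

Let $\mathcal H$ consist of the $h$ with $nv(h)\ge1$ whose coordinates are powers of two not exceeding $1/32$. Define $z(h)=(\tau,k_1,\dots,k_d)$ and a weight $\lambda_h$ by

$$\sigma_h=n^{-\tau},\qquad \sigma_hh_i^{-p_i}=n^{k_i},\qquad \lambda_h=\{1+|z(h)-z^*|\log n\}^{d+1}. \tag{2.3}$$

Let $\mathcal P$ be the space of polynomials of degree less than $p_i$ in each $x_i$. For $x\in D$, divide $R(x,h)$ into $M^d$ congruent cells. The integer $M$ depends only on the orders and is chosen in Lemma 3. Let $\hat P_h$ minimize, over $P\in\mathcal P$,

$$\max_{\text{cells}}\ \big|\text{mean of }Y_m-P(X_m)\text{ over the }X_m\text{ in the cell}\big|,$$

and let $\hat e_h$ be the minimum value. If a cell is empty, set $\hat P_h=0$ and $\hat e_h=0$.

Put $\bar p=\max_ip_i$ and $\theta=2^{-\bar p-1}$. Let $J=J(h)$ be the largest integer with $2^J\max_ih_i\le1/16$, and set

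$$U_h=\theta^{J}+\sum_{k=1}^{J}\theta^k\hat e_{2^kh}+\lambda_h\sigma_h . \tag{2.4}$$

Choose $\hat h\in\mathcal H$ to minimize $h_j^{-\ell}U_h$, with any fixed measurable rule for ties. The estimator $T_n(x)$ is $\partial_j^\ell\hat P_{\hat h}(x)$, truncated to $[-C_1,C_1]$. Here $C_1$ bounds $|\partial_j^\ell r|$ on $D$ for all $r\in\mathcal F$; such a constant exists by Lemma 1. If $\mathcal H$ is empty, put $T_n=0$. The estimator does not use $f$.

**Theorem 1 (Upper Bound).** *Under conditions 1, 2 and 4, for all orders and signs,*

$$\sup_{r\in\mathcal F}E\int_D|T_n-\partial_j^\ell r|^s\le Cn^{-\beta}(\log n)^C .$$

*The logarithmic factor can be omitted if the minimizer in (2.2) is unique.*

**Theorem 2 (Lower Bound).** *Assume condition 3. Suppose that (2.2) has a minimizer at which every type $G$ with $K_G>0$ contains only one order. Then $\mathcal R_n\ge cn^{-\beta}$.*

For the next theorem put

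$$c_G=1-s\alpha\,1\{j\in G\}-\beta_0A_G .$$

**Theorem 3 (Attainability of Stone's Rate).** *Under conditions 1 to 4, for all orders and signs, the following hold.*

*(i) If $\min_Gc_G>0$, then $cn^{-\beta_0}\le\mathcal R_n\le Cn^{-\beta_0}$.*

*(ii) If $\min_Gc_G=0$, then $cn^{-\beta_0}\le\mathcal R_n\le Cn^{-\beta_0}(\log n)^C$.*

*(iii) If $\min_Gc_G<0$, then $\mathcal R_n\ge cn^{-\beta_0+\gamma}$ for some $\gamma>0$.*

For $s=2$ and $\ell=0$, the requirement $\min_Gc_G\ge0$ is (1.3).

**Theorem 4 (Explicit Minimax Rate).** *Assume conditions 1 to 4, and let each type $G$ contain a single order $p_G$. Then $\beta$ is the smallest of the following candidates:*

$$\frac{s(1-\alpha)+\sum_{G\in S}(1-s\alpha1\{j\in G\})/(p_G-1)}{2+A+\sum_{G\in S}A_G/(p_G-1)}, \tag{2.5}$$

*where $S$ ranges over all sets of types with $p_G\ge2$, including the empty set; and $1/d_1$, if there are $d_1\ge1$ regressors of order one.*

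*If exactly one candidate is smallest, then $\mathcal R_n\asymp n^{-\beta}$. Otherwise this holds up to a power of $\log n$.*

**Corollary (Whole Cube).** *Under conditions 1 to 3, with $\ell=0$ and $s\le2$, all these bounds on $\mathcal R_n$ remain valid when $D$ is replaced by $(0,1)^d$.*

We give three examples under the conditions above.

*A common order.* Let all $p_i=p\ge2$, with arbitrary signs if $p$ is odd and equal signs if $p$ is even. For every $s\ge1$,

$$\beta=\min\left\{\frac{s(p-\ell)}{2p+d},\ \frac{s(p-1-\ell)+1}{2p-2+d}\right\}.$$

*Monotonicity with diminishing returns.* Let $r$ be monotone in $d_1\ge1$ regressors and concave in each of $d_2\ge1$ others, and take $s=2$. For $r$ itself,

$$\beta=\min\left\{\frac4{4+2d_1+d_2},\ \frac1{d_1},\ \frac3{2+d_1+d_2}\right\}.$$

Stone's exponent is thus attainable exactly when $|2d_1-d_2|\le4$, which can happen in arbitrarily high dimension. The marginal effect of a concave regressor has minimax risk of order $n^{-1/(d+2)}$.

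*The effect of a sign.* Let $r$ be concave in each of three regressors and have a signed fourth derivative in each of three others. Take $s=2$ and $\ell=0$. If the fourth derivatives are nonpositive, the rate is $n^{-8/17}$. If they are nonnegative, it is polynomially slower.

Three matters remain unsettled. We do not determine the logarithms in boundary cases, and we do not treat $s>2$ when all three types occur. In case (iii), if the hypothesis of Theorem 2 fails, we only bound the exponent between $\beta$ and $\beta_0-\gamma$.

## 3. PROOFS

Write $L_i=\varepsilon_i\partial_i^{p_i}$. If a bounded function $\chi$ has the shape, then $L_i\chi$ is a nonnegative measure, obtained by integrating the corresponding measures on lines. Moreover $\chi-P$ has the shape for every $P\in\mathcal P$. We write $|R|$ for volume, $R/2$ for the concentric rectangle with half the sides, and $\iota=\sqrt{-1}$. It suffices throughout to consider large $n$.

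We first establish six lemmas.

**Lemma 1 (Regularity).** *Let $\chi$ be bounded and have the shape near a closed rectangle $R$ with half sides $h_i$.*

*(a) For $0\le l<p_i$, $\ \sup_{R/2}|\partial_i^l\chi|\le C_0h_i^{-l}|R|^{-1}\int_R|\chi|$.*

*(b) $\inf_{P\in\mathcal P}\sup_{R/2}|\chi-P|\le C\sum_ih_i^{p_i}(L_i\chi)(R)/|R|$.*

*(c) Let $\eta>0$. For all $M$ larger than a constant depending on $\eta$ and the orders, the average oscillation of $\chi$ over the $M^d$ cells of $R$ is at most $\eta\sup_R|\chi|$.*

*Proof.* Rescale to $R=[-1,1]^d$. Let $\varphi$ be $p$-convex on $(-1,1)$, and let $\rho<\rho'<1$. Integration against a smooth cutoff gives $\varphi^{(p)}([-\rho',\rho'])\le C\int|\varphi|$.

Subtract from $\varphi$ its Taylor polynomial of degree $p-1$ at zero. On $[-\rho,\rho]$, the remainder and its derivatives of order below $p$ are bounded by $C\int|\varphi|$. Equivalence of norms on polynomials gives the same bound for the Taylor polynomial. Thus

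$$\sup_{[-\rho,\rho]}|\varphi^{(l)}|\le C_\rho\int_{-1}^1|\varphi|,\qquad 0\le l<p. \tag{3.1}$$

For (a), apply (3.1) in direction $i$, and then with $l=0$ in each other direction. This uses the shape only in the interior of $R$.

For (b), let $\Pi_i$ be the orthogonal projection, in the variable $x_i$, onto polynomials of degree below $p_i$. It is bounded on $L^1$, and Taylor's formula gives $\|\chi-\Pi_i\chi\|_1\le C(L_i\chi)(R)$. By telescoping, $P=\Pi_1\cdots\Pi_d\chi$ satisfies $\|\chi-P\|_1\le C\sum_i(L_i\chi)(R)$. Now apply (a) to $\chi-P$.

For (c), assume $|\chi|\le1$. The fraction of cells not contained in $[-\rho,\rho]^d$ is at most $C(1-\rho+1/M)$. On any other cell, freeze the coordinates with $p_i\ge2$ at their central values. By (3.1), this changes $\chi$ by at most $C_\rho/M$.

If any coordinates remain, reflect them so that $\chi$ is nondecreasing in each. The oscillation of the frozen function on a cell is then at most the difference between its values at the top and bottom corners. These differences telescope along diagonals of the grid, so their average is at most $2d/M$. Choose $\rho$ close to one and then $M$ large. ∎

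For $r\in\mathcal F$, let $\mu_i$ be the restriction of $L_ir$ to $Q=[1/8,7/8]^d$. By the cutoff argument above, its mass on each line in direction $i$ is at most $C$. In particular $\mu_i(Q)\le C$.

**Lemma 2 (Different Types).** *Let $i$ and $l$ have different types. Let $V\ge0$ be smooth, even and compactly supported, with Fourier transform $\hat V\ge0$. Then*

$$\iint V(y-y')\,d\mu_i(y)\,d\mu_l(y')\le C\int V,$$

*where $C$ does not depend on $V$.*

*Proof.* Fix $\zeta\in C_c^\infty((0,1)^d)$ with $\zeta\ge0$ and $\zeta=1$ on $Q$. By Leibniz's rule and (3.1),

$$L_i(\zeta r)=\zeta L_ir+b_i,\qquad |b_i|\le C,$$

where $b_i$ is supported in the cube and the measure $\zeta L_ir\ge\mu_i$ has mass at most $C$. Parseval's formula gives

$$\langle L_i(\zeta r),V*L_l(\zeta r)\rangle=(2\pi)^{-d}\int\varepsilon_i(\iota\xi_i)^{p_i}\,\overline{\varepsilon_l(\iota\xi_l)^{p_l}}\ \hat V(\xi)\,|\widehat{\zeta r}(\xi)|^2\,d\xi .$$

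The left side is real. If one order is odd and the other even, the integrand is purely imaginary, so both sides vanish. If both orders are even and the types differ, the integrand is nonpositive. In either case the left side is at most zero.

Expand the left side. Each of the three terms containing $b_i$ or $b_l$ is at most $C\int V$ in absolute value. The remaining term dominates the required double integral. ∎

Fix a smooth even $W\ge0$, supported in $[-4,4]^d$, with $W\ge1$ on $[-1,1]^d$ and $\hat W\ge0$. A multiple of the convolution square of a suitable even bump will do. Put $W_h(y)=W(y_1/h_1,\dots,y_d/h_d)/v(h)$ and

$$w_i(x,h)=1+\sum_{k\ge0}2^{-k}(W_{2^kh}*\mu_i)(x).$$

These functions are continuous in $h$. For $h\in(0,1]^d$ they satisfy

$$1\le w_i\le C/h_i,\qquad \int_Dw_i\,dx\le C,\qquad \int_Dw_iw_l\,dx\le C\ \ \text{ if the types of }i,l\text{ differ}. \tag{3.2}$$

The first two statements follow from the bound on the mass of $\mu_i$ along lines. The third follows from Lemma 2 with $V=W_{2^kh}*W_{2^{k'}h}$. If $h_l/2\le h_l'\le2h_l$ for all $l$, then $W_{h'}\le CW_{8h}$, and so

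$$w_i(x,h')\le Cw_i(x,h). \tag{3.3}$$

**Lemma 3 (Pointwise Risk).** *Under conditions 1 and 2, $M$ can be chosen so that, for all $r\in\mathcal F$, $x\in D$ and $h\in\mathcal H$,*

$$E|T_n(x)-\partial_j^\ell r(x)|^s\le Ch_j^{-\ell s}\Big\{\sum_ih_i^{p_i}w_i(x,h)+\lambda_h\sigma_h\Big\}^s .$$

*Proof.* Write $R=R(x,h)$ and $\omega_h=\inf_{P\in\mathcal P}\sup_R|r-P|$, so that $\omega_h\le1$. Let $\Delta_h$ be the largest absolute cell mean of the errors $u_m$. Put $\Delta_h=1$ if a cell is empty. We claim that, for $M$ large,

$$\hat e_h\le\omega_h+\Delta_h,\qquad \sup_R|r-\hat P_h|\le5(\omega_h+\Delta_h), \tag{3.4}$$

$$\omega_{h/2}\le\theta\omega_h+C(\hat e_h+\Delta_h). \tag{3.5}$$

All three inequalities are immediate if a cell is empty. Otherwise let $P^\circ$ attain $\omega_h$. Comparison with $P^\circ$ gives the first inequality, and shows that every cell mean of $P^\circ-\hat P_h$ is at most $2(\omega_h+\Delta_h)$ in absolute value. For large $M$, each $P\in\mathcal P$ oscillates on a cell by at most $\frac12\sup_R|P|$. So $\sup_R|P|$ is at most twice the largest absolute cell mean of $P$. This gives the second inequality.

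The cell means of $r-\hat P_h$ are bounded by $\hat e_h+\Delta_h$. Parts (a) and (c) of Lemma 1 therefore give

$$\omega_{h/2}\le\frac{C_0}{|R|}\int_R|r-\hat P_h|\le C_0\{\hat e_h+\Delta_h+5\eta(\omega_h+\Delta_h)\}.$$

Taking $\eta=\theta/(5C_0)$ fixes $M$ and proves (3.5). These inequalities apply equally to the bandwidths $2^kh$, $k\le J(h)$.

Now put

$$\Xi=\max_{h\in\mathcal H}\ (\lambda_h\sigma_h)^{-1}\sum_{k=0}^{J(h)}\theta^k\Delta_{2^kh}.$$

Iterating (3.5) shows that $\omega_h+\Delta_h\le C(1+\Xi)U_h$. By Lemma 1(a) and (3.4), for every $h\in\mathcal H$,

$$|\partial_j^\ell(\hat P_h-r)(x)|\le C(1+\Xi)\,h_j^{-\ell}U_h. \tag{3.6}$$

To bound $U_h$, note that $R(x,2^{J+1}h)\subset Q$. Lemma 1(b) gives, for $k\le J$,

$$\theta^k\omega_{2^kh}\le C2^{-k}\sum_ih_i^{p_i}(W_{2^{k+1}h}*\mu_i)(x).$$

Also $\theta^J\le C(\max_ih_i)^{\bar p}\le C\sum_ih_i^{p_i}$. Hence, by (3.4),

$$U_h\le C\sum_ih_i^{p_i}w_i(x,h)+(1+\Xi)\lambda_h\sigma_h. \tag{3.7}$$

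Apply (3.6) at $\hat h$, use the minimizing property of $\hat h$, and apply (3.7) at $h$. Since truncation cannot increase the error, it remains to prove $E\,\Xi^{2s}\le C$.

Given the regressors, the mean of $\nu\ge1$ errors has absolute $2s$-th moment at most $C\nu^{-s}$, by the Marcinkiewicz–Zygmund inequality. The number of observations in a cell of $R(x,2^kh)$ is binomial with mean at least $cnv(h)$. It falls below half its mean with probability at most $e^{-cnv(h)}$. Thus $E\Delta_{2^kh}^{2s}\le C\sigma_h^{2s}$, and

$$E\,\Xi^{2s}\le C\sum_{h\in\mathcal H}\lambda_h^{-2s}.$$

By (2.3), $z(h)\log n$ is an injective affine function of $(\log h_i)_i$, whose linear part does not depend on $n$. These points therefore lie in a translate of a fixed $d$-dimensional lattice, and the last sum is bounded. ∎

Lemma 2 controls only two types at a time. The next lemma shows that this is enough. Let $m(k)$ be the largest of $0$, the numbers $k_i$, and the sums $k_i+k_l$ over pairs of different types. Put

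$$\Psi'(z)=s\{(1-\alpha)\tau-\alpha k_j\}+m(k).$$

**Lemma 4 (Two Types Suffice).** *Under condition 4, $\Psi'$ and $\Psi$ have the same minimum and the same minimizers on $Z$.*

*Proof.* With at most two types, the functions agree on $Z$. Suppose then that there are three types and $s\le2$.

Take $z=(\tau,k)\in Z$, and put $\kappa=\min_GK_G$, $k_i'=(k_i-\kappa)_+$ and $z'=(\tau,k')$. Then $z'\in\mathcal C$, so $\Psi(z')\ge\beta N(z')$ by homogeneity. Also $\sum_G\max_{i\in G}k_i'=m(k)-2\kappa$. Hence

$$\Psi'(z)-\beta\ \ge\ \Psi(z')-\beta N(z')+\kappa(2-s\alpha-\beta A)\ \ge\ \kappa(2-s\alpha-\beta A).$$

The last factor is positive, because $\beta A\le\beta_0A<s(1-\alpha)$. So $\Psi'(z)\ge\beta$. Equality forces $\kappa=0$, and then $\Psi'(z)=\Psi(z)$. Since $\Psi'\le\Psi$ on $Z$, the lemma follows. ∎

**Lemma 5 (Perturbation).** *Assume condition 3. Let $0<t\le1$, $\Lambda_i\ge1$ and $h_i=(t/\Lambda_i)^{1/p_i}$, with $nt^2v(h)\le1$. Suppose $r_0$ has the shape and $|r_0|\le C$. Suppose also that $D$ contains nonoverlapping rectangles of total volume $V$, with sides between $ch_i$ and $h_i$, on which $L_ir_0\ge\Lambda_i$ along every line in direction $i$, for all $i$. Then*

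$$\mathcal R_n\ge cV(th_j^{-\ell})^s .$$

*Proof.* Rescale a fixed nonzero smooth bump to each rectangle $R$, and call the result $\psi_R$. Then $|L_i(t\psi_R)|\le C\Lambda_i$. For small constants $\delta_1,\delta_2>0$, all the functions

$$\delta_1\Big(r_0+\delta_2t\sum_Ra_R\psi_R\Big),\qquad a_R\in\{0,1\},$$

belong to $\mathcal F$. Changing one $a_R$ changes the law of the sample by a Kullback divergence of at most $Cnt^2v(h)\le C$. It changes the target only on $R$, and the $s$-th power of the $L^s(R)$ norm of that change is at least $c|R|(th_j^{-\ell})^s$. The two-point testing bound, averaged over the $a_R$ and summed over $R$, gives the assertion. This is Assouad's argument; see Tsybakov (2009, Section 2.7). ∎

**Lemma 6 (One Type).** *Let $G$ be a type and let $q>1$. There exist $\varphi\in C_c^\infty((0,1)^G)$, a number $\Lambda>1$ and an open set $E\subset(0,1)^G$ with $|E|\Lambda^q\ge4$ such that, for all $i\in G$,*

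$$1+L_i\varphi>0\ \text{ everywhere},\qquad 1+L_i\varphi\ge\Lambda\ \text{ on }E.$$

*Proof.* By the definition of the types, there is $\varpi\in\{1,-1,\iota\}$ with the following property. For every $F>0$, the signs in $\xi_i=\pm F^{1/p_i}$ can be chosen so that $\varepsilon_i(\iota\xi_i)^{p_i}=\varpi F$ for all $i\in G$.

Fix $\zeta\in C_c^\infty((0,1)^G)$ with $0\le\zeta\le1/2$ and $\zeta=1/2$ on a cube $E_0$. Fix $q'\in(1,q)$. By strict convexity we may choose $\rho$ with

$$1<\rho<\rho_0:=\frac1{2\pi}\int_0^{2\pi}\big(1+\tfrac12\cos y\big)^{q'}dy .$$

Fix an integer $m_0$. Starting from $\varphi_0=0$ and $g_0=1$, define for $m<m_0$, with a new $F$ at each step,

$$\varphi_{m+1}=\varphi_m+F^{-1}\zeta g_m\operatorname{Re}(\bar\varpi e^{\iota\xi\cdot x}),\qquad g_{m+1}=g_m\{1+\zeta\cos(\xi\cdot x)\}.$$

As $F\to\infty$, Leibniz's rule gives, uniformly in $x$ and $i\in G$,

$$L_i(\varphi_{m+1}-\varphi_m)=g_{m+1}-g_m+O(F^{-1/\bar p}).$$

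Periodic averaging gives $\int_{E_0}g_{m+1}^{q'}\to\rho_0\int_{E_0}g_m^{q'}$.

Choose the successive values of $F$ large enough. Then $\varphi=\varphi_{m_0}$ and $g=g_{m_0}$ satisfy

$$|1+L_i\varphi-g|\le2^{-m_0-1},\qquad \int g^{q'}\ge\rho^{m_0}|E_0|.$$

Since $g\ge2^{-m_0}$, we have $1+L_i\varphi\ge g/2>0$.

If $|\{g>2\Lambda\}|<4\Lambda^{-q}$ held for all $\Lambda>1$, then $\int g^{q'}$ would be bounded in terms of $q$ and $q'$ alone. This is impossible for large $m_0$. Take $E=\{g>2\Lambda\}$ for a $\Lambda$ at which the inequality fails. ∎

**Proof of Theorem 1.** We first find, at each $x\in D$, a bandwidth that balances all directions. Put $t_0=32^{-\bar p}$ and

$$\Phi_i(h)=h_i^{p_i}w_i(x,h)-\min(\sigma_h,t_0),\qquad h\in[1/n,1/32]^d .$$

By Brouwer's theorem, the map sending $h$ to the projection of $h-\Phi(h)$ onto this box has a fixed point. Note that $\Phi_i\ge0$ whenever $h_i=1/32$. So at the fixed point $\Phi_i\ge0$ for all $i$, with equality unless $h_i=1/n$.

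If $\sigma_h<t_0$, then $nv(h)>1$, no $h_i$ equals $1/n$, and all $\Phi_i$ vanish. Round each $h_i$ up to a power of two and use (3.3). We find that each $x\in D$ satisfies one of the following alternatives.

(I) For some $h\in\mathcal H$, $\ c\sigma_h\le h_i^{p_i}w_i(x,h)\le C\sigma_h$ for all $i$.

(II) For some dyadic $h\in(0,1/32]^d$ with $nv(h)\le C$, $\ w_i(x,h)\ge ch_i^{-p_i}$ for all $i$.

In case (II), the bound $w_i\le C/h_i$ forces $h_i\ge c$ whenever $p_i\ge2$. Let $d_1$ be the number of regressors of order one. If $d_1=0$, case (II) is impossible for large $n$.

If $d_1\ge1$, the product of those $d_1$ bandwidths is at most $C/n$. Their minimum therefore has order $2^{-a}n^{-1/d_1}$ for some integer $a\ge0$, and at most $C(1+a)^{d_1}$ vectors $h$ correspond to a given $a$. By (3.2) and Markov's inequality, each such $h$ accounts for a set of measure at most $C2^{-a}n^{-1/d_1}$. Thus (II) holds on a set of measure at most $Cn^{-1/d_1}$.

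Take $\tau=0$, with $k_i=1/d_1$ for the regressors of order one and $k_i=0$ otherwise. This point of $Z$ shows that $\beta\le1/d_1$. The estimation error is bounded, so case (II) contributes at most $Cn^{-\beta}$ to the risk.

Let $D_h$ be the set where (I) holds with a given $h\in\mathcal H$, and write $z(h)=(\tau,k)$. On $D_h$ we have $w_i\asymp n^{k_i}$. By (3.2) and Markov's inequality, $|D_h|\le Cn^{-m(k)}$. Since

$$\sigma_hh_j^{-\ell}=n^{-(1-\alpha)\tau+\alpha k_j},$$

Lemma 3 shows that case (I) contributes at most

$$C\sum_{h:\,D_h\ne\emptyset}\lambda_h^s\,n^{-\Psi'(z(h))}. \tag{3.8}$$

The definition of $\sigma_h$ gives $N(z(h))=1$. If $D_h$ is nonempty, the inequalities $1\le w_i\le C/h_i$ give

$$k_i\ge-C/\log n,\qquad (p_i-1)k_i\le\tau+C/\log n .$$

The distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). So $z(h)$ lies within $C/\log n$ of $Z$. As $\Psi'$ is Lipschitz, Lemma 4 gives $n^{-\Psi'(z(h))}\le Cn^{-\beta}$. There are at most $C(\log n)^d$ bandwidths in $\mathcal H$, and $\lambda_h\le C(\log n)^{d+1}$. This proves the first assertion.

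Suppose now that $z^*$ is the only minimizer. Since $\Psi'$ is convex and piecewise linear, Lemma 4 gives $\Psi'(z)\ge\beta+c|z-z^*|$ on $Z$. Then (3.8) is at most

$$Cn^{-\beta}\sum_{h\in\mathcal H}\lambda_h^s\exp\{-c|z(h)-z^*|\log n\}.$$

This sum is bounded, by the lattice observation at the end of the proof of Lemma 3. ∎

**Proof of Theorem 2.** At any minimizer, $k_i$ is constant on each type that contains only one order. Otherwise we could raise all the $k_i$ of that type to $K_G$. This stays in $\mathcal C$, increases $N$, and does not increase $\Psi$. Dividing by $N$ would then give a value below $\beta$.

Take the minimizer in the hypothesis, and put $t=n^{-\tau}$, $\Lambda_i=n^{k_i}$ and $h_i=(t/\Lambda_i)^{1/p_i}$. Then $nt^2v(h)=1$. We construct $r_0=\sum_Gr_G$, where $r_G$ depends only on the regressors in $G$.

If $K_G=0$, take $r_G=\sum_{i\in G}\varepsilon_ix_i^{p_i}$.

If $K_G>0$, let $p$ be the common order and put $\Lambda=n^{K_G}$. Let $H$ be the $p$-fold integral, from $-\infty$, of $\Lambda1_{[-1/\Lambda,1/\Lambda]}$. Since $0\le H^{(p-1)}\le2$, $H$ is bounded on $[-d,d]$ uniformly in $\Lambda$. Put

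$$r_G=H\Big(\sum_{i\in G}\varepsilon_i(x_i-\tfrac12)\Big)\quad(p\text{ odd}),\qquad r_G=\varepsilon H\Big(\sum_{i\in G}(x_i-\tfrac12)\Big)\quad(p\text{ even}),$$

where $\varepsilon$ is the common sign in the even case. For every $i\in G$, $L_ir_G$ is nonnegative and equals $\Lambda$ on the same central slab, whose width has order $1/\Lambda$.

The constraint $(p-1)K_G\le\tau$ says that $h_i\le1/\Lambda$. The part of the slab in $[1/4,3/4]^G$ therefore contains nonoverlapping cubes of side $ch_i$ and total volume at least $c/\Lambda$.

Taking products over the types gives rectangles as in Lemma 5, with $V\ge cn^{-\sum_GK_G}$. That lemma yields $\mathcal R_n\ge cn^{-\Psi(z)}=cn^{-\beta}$. ∎

**Proof of Theorem 3.** For $z\in Z$,

$$\Psi(z)-\beta_0=\sum_GK_G-s\alpha k_j-\beta_0\sum_i\frac{k_i}{p_i}\ \ge\ \sum_Gc_GK_G .$$

If all $c_G\ge0$, the point with $k=0$ is a minimizer. It is the only one if all $c_G>0$. Theorems 1 and 2 now give (i) and (ii).

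For (iii), choose $G$ with $c_G<0$, and apply Lemma 6 with

$$q=s\alpha1\{j\in G\}+\beta_0A_G>1 .$$

Choose $\vartheta>0$ so small that $\Lambda\vartheta\le1/2$, that $\vartheta^{1/p_i}\le1/2$ for all $i$, and that $E$ contains nonoverlapping boxes with sides $\vartheta^{1/p_i}$ and total volume $V_1\ge|E|/2$. Then $V_1\Lambda^q\ge2$.

We iterate this pattern in the variables of $G$. Generation zero is one box in $[1/4,3/4]^G$ with sides $\vartheta^{1/p_i}$. Generation $a+1$ is formed by placing a rescaled copy of the pattern in every box of generation $a$. Thus generation $a$ has sides $\vartheta^{(a+1)/p_i}$ and total volume $cV_1^a$.

Start from the function $\sum_{i=1}^d\varepsilon_ix_i^{p_i}$. For $a=0,\dots,m-1$, add on every box of generation $a$ the rescaled copy of $\varphi$, multiplied by $\Lambda^a\vartheta^{a+1}$. For $i\in G$, this adds $\Lambda^a$ times a copy of $L_i\varphi$ to the $L_i$ derivative. It leaves the other $L_i$ derivatives unchanged.

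By induction and Lemma 6, the resulting function $r_0$ has the shape, and $L_ir_0\ge\Lambda^m$ on generation $m$ for all $i\in G$. It is bounded uniformly in $m$ because $\Lambda\vartheta\le1/2$.

In Lemma 5 take $t=(\Lambda\vartheta)^m$, with $\Lambda_i=\Lambda^m$ for $i\in G$ and $\Lambda_i=1$ otherwise. The rectangles are the products of the boxes of generation $m$ with the cells of a grid in the other variables. We have

$$nt^2v(h)=nt^{2+A}\Lambda^{-mA_G}.$$

Let $m$ be the first integer for which this is at most one. It is then at least $c$, and $m\ge c\log n$. Consequently

$$\mathcal R_n\ \ge\ cV_1^m\,t^{s(1-\alpha)}\Lambda^{ms\alpha1\{j\in G\}}\ \ge\ cn^{-\beta_0}(V_1\Lambda^q)^m\ \ge\ cn^{-\beta_0}2^m .$$

This proves (iii). ∎

**Proof of Theorem 4.** By the first paragraph of the proof of Theorem 2, every minimizer has $k_i=K_G$ on each type $G$. On the corresponding subcone of $\mathcal C$, both $\Psi$ and $N$ are linear.

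The extreme rays of this subcone are of two kinds. Those of the first kind have $\tau=1$, with $K_G=1/(p_G-1)$ for $G\in S$ and $K_G=0$ otherwise. On them $\Psi/N$ equals (2.5). If $d_1\ge1$, there is one more ray, on which $\tau=0$ and only the type of order one has $K_G>0$. On it $\Psi/N=1/d_1$.

Hence $\beta$ is the smallest candidate, and the minimizer is unique when exactly one candidate is smallest. Theorems 1 and 2 complete the proof. ∎

**Proof of the Corollary.** The lower bounds persist when the domain of integration is enlarged.

For the upper bound, partition $(0,1)$ into the intervals $[2^{-a-1},2^{-a}]$, $a\ge1$, and their reflections about $1/2$. Let $R$ be a product of $d$ such intervals. Its concentric double $2R$ lies in $(0,1)^d$.

Rescale $2R$ to the unit cube, so that $R$ becomes $D$. This preserves $\mathcal F$, and the conditional design density is at least $b/b'$. Apply Theorem 1 conditionally to the $n_R$ observations in $2R$. Since $\beta\le2/(2+A)<1$, Jensen's inequality gives

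$$E(1+n_R)^{-\beta}\le\{E(1+n_R)^{-1}\}^\beta\le C(n|R|)^{-\beta}.$$

The total risk is therefore at most $Cn^{-\beta}\sum_R|R|^{1-\beta}$, multiplied by the logarithmic factor when Theorem 1 has one. The sum is finite. ∎
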